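# A Hidden Potential in Electronic Markets: Convergence of Competing Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence results for partnership and potential games do not apply to the market making game of Cartea, Chang and Penalva (2022), which in general has no weighted potential. We show that a potential appears once the policies are reweighted. For every nondegenerate game with this structure and any number of players, we prove that any combination of Cross learning and EXP3 converges almost surely to a strict Nash equilibrium, subject to a sharp bound on the learning rate of Cross learners. If the game has finitely many rest points or a weighted potential, the result extends, with an exponentially small error, to markets that also contain frequency adjusted and synchronous Q-learners. In market making, this covers every number of identical market makers and every tick size, for all but finitely many latencies.

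**Keywords:** Reinforcement Learning, Potential Games, Stochastic Approximation, Market Making, Tick Size

> *[...] the participants are supposed to accumulate empirical information on the relative advantages of the various pure strategies at their disposal*
>
> Nash (1950)

## 1. Introduction

Liquidity in a limit order book comes from many firms, each with its own costs, speed, and learning algorithm. A regulator who uses the equilibria of the stage game to bound their rents must first know that the algorithms reach one.

Cartea, Chang and Penalva (2022), henceforth CCP, address this question in their Propositions 1 and 2. These assert that Cross learning, EXP3, frequency adjusted Q-learning, and synchronous Q-learning converge almost surely to a pure strategy Nash equilibrium when two players run the same algorithm in a partnership game. The argument uses the common payoff as a Lyapunov function. Market makers, however, have no common payoff. We show that with two identical market makers and at least three offers, their game does not even have a weighted potential.

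In this paper, we construct a Lyapunov function for a larger class, which we call scaled potential games. It contains all weighted potential games, the market making game with heterogeneous participants, multiproduct logit pricing, and Cournot competition with a common marginal cost and arbitrary demand. Our main results, Propositions 2 and 3, extend those of CCP to this class, to any number of players, and to players who use different algorithms. Proposition 6 applies them to market making. We also show that CCP's statement needs two qualifications: ties can lead to mixed limits, and Cross learners can settle on any action profile if their learning rate decays too slowly.

Our work relates to three strands of literature. First, there are convergence results for potential games. Héliou, Cohen and Mertikopoulos (2017) prove that bandit exponential weights, with suitably tuned exploration, converge almost surely to a Nash equilibrium of a generic potential game. Kleinberg, Piliouras and Tardos (2009) show that multiplicative weights select weakly stable equilibria in congestion games; we borrow their notion of stability and their zero-trace argument. Hopkins and Posch (2005) treat Erev–Roth learning in rescaled partnership games. Leslie and Collins (2005), Coucheney, Gaujal and Mertikopoulos (2015), and Leonardos and Piliouras (2020) obtain convergence of Q-learning schemes or dynamics to logit equilibria. These results rest on an exact or weighted potential. We remove that requirement, and we identify the limit as a strict equilibrium without assuming square-summable learning rates.

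Second, Bichler, Durmann and Oberlechner (2026) and Nisan and Zerah (2026) use iterated dominance to confine learners in symmetric logit markets to a band of prices. This does not determine whether play settles when several prices survive. We prove convergence to a single equilibrium, also in asymmetric markets.

Finally, the algebra behind our class is known. Multiplicative ordinal potentials appear in Monderer and Shapley (1996) and Nocke and Schutz (2025). Scaled potential games are the $\gamma$-potential games of Abdou et al. (2022) with a product co-measure, and those authors observe that scaling reweights equilibria. The reweighting is the projective change of variables used for replicator equations in Hofbauer and Sigmund (1998). Our contribution is to turn it into a Lyapunov function and to derive the almost sure behaviour of the algorithms. An ordinal potential alone is not enough, as Section 3.4 shows.

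Section 2 presents the algorithms and their dynamics. Section 3 proves convergence, Section 4 turns to market making, and Section 5 concludes. The Appendices contain the technical proofs.

## 2. Learning algorithms and their differential equations

### 2.1. Setting

Player $i\in\{1,\dots,I\}$ has $K_i\ge2$ actions. In round $n$ she draws $a_i(n)$ from her policy $x_i(n)$, independently of the other players given the history $\mathcal F_n$. Nature's draws $\nu_n$ are i.i.d. and independent of the players' randomisation. The reward is $R_i(a(n),\nu_n)\in[0,1]$, and the payoff is $\pi_i(a)=\mathbb E R_i(a,\nu)>0$. We write $u_{ik}(x)$ for the expected payoff of action $k$ against $x_{-i}$. A *tie* is an equality $\pi_i(k,a_{-i})=\pi_i(l,a_{-i})$ with $k\ne l$.

As in CCP, the learning rate $\gamma_n>0$ is deterministic and nonincreasing, with

$$\sum_n\gamma_n=\infty,\qquad \sum_n\gamma_n^{1+q/2}<\infty\quad\text{for some }q\ge2. \tag{1}$$

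Put $t_n=\sum_{m<n}\gamma_m$. Each player has a speed $c_i>0$ and uses one of four algorithms. Below, $R$ is her reward and $e_k$ is the $k$th unit vector.

- **Cross learning.** The initial policy has full support, $c_i\gamma_1<1$, and $x_i(n+1)=x_i(n)+c_i\gamma_nR\,(e_{a_i(n)}-x_i(n))$.
- **EXP3.** Here $K_ic_i\gamma_1\le1$. The player keeps positive weights $w_{ik}$, sets $p_{ik}=w_{ik}/\sum_lw_{il}$, and uses $x_{ik}=(1-K_ic_i\gamma_n)p_{ik}+c_i\gamma_n$. The weight of the played action $k$ is multiplied by $\exp(c_i\gamma_nR/x_{ik})$.
- **Frequency adjusted Q-learning.** The policy is $x_{ik}\propto e^{\tau_iQ_{ik}}$. Let $B_{ik}=Q_{ik}-\delta_i\max_lQ_{il}$ with $\delta_i\in[0,1)$. The value of the played action $k$ increases by $\min\{1,c_i\gamma_n/(\tau_ix_{ik})\}\,(R-B_{ik})$.
- **Synchronous Q-learning.** The policy is the same, and every $Q_{ik}$ increases by $\min\{1,c_i\gamma_n/\tau_i\}\,(R_i(k,a_{-i}(n),\nu_n)-B_{ik})$.

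We call users of the last two algorithms Q-learners. The frequency adjusted rule agrees with that of CCP under their standing assumption that its cap does not bind. Dividing the rate by $\tau_i$ puts all players on one time scale. This is no restriction when all are Q-learners with a common $\tau$, because our thresholds for $\tau$ do not depend on $(\gamma_n)$.

For Cross learners, and only for them, we will need

$$\limsup_n\; n\,c_i\gamma_n\max_a\pi_i(a)<1. \tag{C}$$

### 2.2. Algorithm dynamics

Set $p_i=x_i$ for players who do not use EXP3, so that $|x(n)-p(n)|=O(\gamma_n)$. Set $\tau_i=\infty$ for players who are not Q-learners, and let $\varepsilon_i=1/\tau_i$. The mean dynamics are

$$\dot p_{ik}=F_{ik}(p):=c_i\,p_{ik}\Big(v_{ik}-\sum_lp_{il}v_{il}\Big),\qquad v_{ik}=u_{ik}(p)-\varepsilon_i\log p_{ik}. \tag{2}$$

These are the replicator dynamics if there are no Q-learners.

The Q-values stay in the cube $|Q_i|_\infty\le\max\{|Q_i(1)|_\infty,(1-\delta_i)^{-1}\}$. Let $X$ be the product of the softmax images of these cubes and the simplices of the other players. It is compact and forward invariant, and on it the policies of Q-learners are bounded away from zero.

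Let $L\subset X$ be the set of limit points of $p(n)$. Throughout, $C$ and $\kappa$ are positive constants that may change from line to line.

**Lemma 1** *Almost surely, the following hold.*

*(i) $L$ is compact, connected, and invariant under (2). If $\Phi$ is $C^1$ and $\dot\Phi>0$ on $L\cap\{\Phi=b\}$, then $b\notin\Phi(L)$.*

*(ii) Let $i$ be a Q-learner. If $|u_{ik}(p)-u^\circ_k|\le\omega$ for all $k$ and all $p\in L$, then $\limsup_n|B_{ik}(n)-u_k^\circ|\le2\omega/(1-\delta_i)$. If $F=0$ on $L$, then $B_{ik}(n)-u_{ik}(p(n))\to0$.*

**Lemma 2** *Assume (C). Almost surely, for every Cross learner and EXP3 player,*

$$\log\frac{p_{ik}(n)}{p_{il}(n)}=c_i\sum_{m<n}\gamma_m\,(u_{ik}-u_{il})(p(m))+o(t_n). \tag{3}$$

*Moreover, for every player, if $u_{il}-u_{ik}\ge\Delta>0$ on $L$, then $p_{ik}\le e^{-\tau_i\Delta}p_{il}$ on $L$.*

Both lemmas are proved in Appendix A.

## 3. Long-run behaviour of the algorithms

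**Definition 1** *A game is a scaled potential game if there are a function $P$ of the action profile and positive functions $h_1,\dots,h_I$ such that*

$$\pi_i(k,a_{-i})-\pi_i(l,a_{-i})=\prod_{j\ne i}h_j(a_j)\,\big[P(k,a_{-i})-P(l,a_{-i})\big] \tag{4}$$

*for all $i,k,l,a_{-i}$.*

Constant $h_j$ give exactly the weighted potential games. Every game with $\pi_i(a)=f_i(a_i)G(a)$ and $f_i>0$ satisfies (4), with

$$P(a)=G(a)\prod_jf_j(a_j),\qquad h_j=1/f_j. \tag{5}$$

This covers the pricing games of the introduction, and the Cournot games when quantities are positive. The class is preserved by positive affine changes of each player's payoff.

By a *rest point* we mean one of the replicator dynamics, that is, a mixed profile at which each player is indifferent among the actions she uses. The *reduced game* is what survives the iterated removal of actions that are strictly dominated by other pure actions.

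**Definition 2** *A rest point is flat if each player remains indifferent among the actions she uses whenever one opponent switches to a pure action in his support. A game is nondegenerate if every flat rest point of its reduced game is pure.*

Flat Nash equilibria are the weakly stable equilibria of Kleinberg, Piliouras and Tardos (2009). Nondegeneracy permits continua of mixed equilibria. It holds whenever a two-player game or a market making game has no ties; see Propositions 4 and 6.

In a nondegenerate game, every pure Nash equilibrium $a$ is strict. Indeed, a second best reply of player $i$ would survive elimination together with $a$, and mixing it with $a_i$ would give a flat rest point. Hence

$$\Delta_i(a):=\pi_i(a)-\max_{k\ne a_i}\pi_i(k,a_{-i})>0 .$$

### 3.1. The hidden potential

Extend $P$ multilinearly to mixed profiles, and write $P_{ik}$ for its value when player $i$ plays $k$. Define

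$$H_j=\sum_kh_j(k)p_{jk},\qquad H_{-i}=\prod_{j\ne i}H_j,\qquad \tilde p_{jk}=\frac{h_j(k)p_{jk}}{H_j},\qquad \Psi(p)=P(\tilde p).$$

We speak of the *gradient case* when there are no Q-learners, or when all the $h_j$ are constant. In that case put

$$V=\Psi-\sum_i\frac{\varepsilon_i}{H_{-i}}\sum_kp_{ik}\log p_{ik},\qquad D=\sum_i\operatorname{Var}_{p_i}(v_i).$$

Note that $D$ and $F$ have the same zeros, and that $|F|\le C\sqrt D$.

**Proposition 1** *In a scaled potential game, the replicator dynamics satisfy*

$$\dot\Psi=\sum_i\frac{c_i}{H_{-i}}\operatorname{Var}_{\tilde p_i}(u_i). \tag{6}$$

*In the gradient case, $\dot V\ge\kappa D$ on $X$. For every $b$ there are $\theta\in[\frac12,1)$ and $C$ such that*

$$|V-b|^\theta\le C\sqrt D \tag{7}$$

*at all points of $X$ where $|V-b|$ is small enough. In particular, $V$ takes finitely many values on the zeros of $F$ in $X$.*

**Proof** Averaging (4) over $p_{-i}$ gives

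$$u_{ik}(p)-u_{il}(p)=H_{-i}\,\big[P_{ik}(\tilde p)-P_{il}(\tilde p)\big]. \tag{8}$$

The ratios $\tilde p_{ik}/\tilde p_{il}$ and $p_{ik}/p_{il}$ differ by constant factors. The replicator dynamics therefore give $\dot{\tilde p}_{ik}=c_i\tilde p_{ik}(u_{ik}-\langle\tilde p_i,u_i\rangle)$. Thus $\dot\Psi=\sum_ic_i\operatorname{Cov}_{\tilde p_i}(P_{i\cdot}(\tilde p),u_i)$, and (8) yields (6).

The factors $h_i(k)/H_i$ are bounded above and below, so variances under $p_i$ and $\tilde p_i$ are comparable. Without Q-learners, this gives $\dot V\ge\kappa D$. Moreover,

$$\frac{\partial\Psi}{\partial p_{ik}}=\frac{h_i(k)}{H_iH_{-i}}\big(u_{ik}-\langle\tilde p_i,u_i\rangle\big),$$

so $\sum_i\operatorname{Var}_{p_i}(\partial V/\partial p_i)\le CD$. If instead the $h_j$ are constant, then $\partial V/\partial p_{ik}$ equals $v_{ik}/H_{-i}$ plus a term independent of $k$, and both inequalities follow again.

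Now substitute $p_{ik}=y_{ik}^2$, as in Akin (1979). Then $V$ is real analytic near the preimage of $X$ in a product of spheres. Its gradient there has squared norm $4\sum_i\operatorname{Var}_{p_i}(\partial V/\partial p_i)\le CD$.

By the inequality of Łojasiewicz (1963), an analytic function $g$ satisfies $|g-g(y^\circ)|^\theta\le C|\nabla g|$ near each point $y^\circ$, for some $\theta\in[\frac12,1)$. Covering the compact level set $\{V=b\}$ gives (7). By (7), the values of $V$ on the zeros of $F$ have no accumulation point, so there are finitely many. □

We exclude mixed limits by comparing two speeds. Let

$$s_N^2=\sum_{m\ge N:\ t_m<t_N+1}\gamma_m^2 ,$$

which tends to zero. Over a time of order $\log(1/s_N)$, the algorithms barely move. Yet that time suffices for sampling noise to expel them from a rest point that is not flat. The next two lemmas, which concern scaled potential games, make this precise.

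**Lemma 3** *In the gradient case, almost surely, $F=0$ on $L$ and, for every $A>0$,*

$$\max\big\{|p(n)-p(N)|:\ 0\le t_n-t_N\le A\log(1/s_N)\big\}\to0\quad\text{as }N\to\infty.$$

*If $\gamma_n=O(1/n)$, then $p(n)$ converges almost surely.*

**Lemma 4** *Let $\bar p$ be a rest point that is not flat. There are $r>0$ and $\bar\tau<\infty$, independent of $(\gamma_n)$ and of the initial conditions, with the following property. Call round $n$ close if $|p(n)-\bar p|\le r$ and $|B_{ik}(n)-u_{ik}(\bar p)|\le r$ for every Q-learner $i$ and every $k$. If all $\tau_i\ge\bar\tau$, there are $A,\varpi>0$ such that, for all large $N$, on the event that round $N$ is close,*

$$\mathbb P\big(\text{some round } n>N\text{ with }t_n-t_N\le A\log(1/s_N)\text{ is not close}\ \big|\ \mathcal F_N\big)\ge\varpi .$$

Both are proved in Appendix B.

**Corollary 1** *In the setting of Lemma 4, there is an open ball $O(\bar p)$ about $\bar p$, independent of $(\gamma_n)$, the $\tau_i$, and the initial conditions, such that almost surely $L\not\subset O(\bar p)$. In the gradient case, almost surely $L\cap O(\bar p)=\emptyset$.*

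**Proof** Take a radius of at most $r/2$, so small that $|u_{ik}(p)-u_{ik}(\bar p)|\le(1-\delta_i)r/4$ on the ball for every Q-learner. On either event to be excluded, Lemmas 1(ii) and 3 give infinitely many close rounds $N$ with $p(N)\in O(\bar p)$. By Lemma 4 and Lévy's zero–one law, almost surely infinitely many of them are followed, within time $A\log(1/s_N)$, by a round that is not close.

If $L\subset O(\bar p)$, this contradicts Lemma 1(ii), by which all late rounds are close. In the gradient case, it contradicts Lemma 3 and the last statement of Lemma 1(ii). □

### 3.2. Replicator dynamics

**Proposition 2** *Consider a scaled potential game with any number of players, each of whom uses Cross learning or EXP3. Assume (1). Then, almost surely:*

*(a) Every limit point of $x(n)$ is a flat rest point.*

*(b) If (C) holds and $\gamma_n=O(1/n)$, then $x(n)$ converges to a single weakly stable Nash equilibrium.*

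*(c) If (C) holds and the game is nondegenerate, then $x(n)$ converges to a strict Nash equilibrium $a$, and for every $i$,*

$$t_n^{-1}\log\big(1-p_{ia_i}(n)\big)\to-c_i\,\Delta_i(a). \tag{9}$$

**Proof** (a) By Lemma 3, $L$ consists of rest points. Countably many of the balls $O(\bar p)$ cover the rest points that are not flat. By Corollary 1, $L$ almost surely misses them all.

(b) By Lemma 3, $L$ is a single point, which is flat by (a). By Lemma 2, it gives zero probability to every action that is not a best reply.

(c) Apply Lemma 2 to the successive rounds of elimination. This shows that every point of $L$ is supported in the reduced game. By (a) and nondegeneracy, $L$ consists of pure profiles. Being connected, it is a single profile $a$. By Lemma 2, $a$ is a Nash equilibrium, and so it is strict. Finally, (9) follows from (3). □

### 3.3. Replicator-mutation dynamics

A Q-learner with finite $\tau_i$ always mixes, so her limit can only approximate a pure action.

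**Proposition 3** *Consider a nondegenerate scaled potential game with any number of players, each of whom uses any of the four algorithms. Assume (1) and (C). Suppose that the game has a weighted potential, or that its reduced game has finitely many rest points.*

*Then there is $\tau_0$, independent of $(\gamma_n)$ and of the initial conditions, such that the following holds when all $\tau_i\ge\tau_0$. Almost surely, $x(n)$ converges to a limit $x^*$, and there is a strict Nash equilibrium $a$ with*

$$x^*_{ik}\le e^{-\tau_i\Delta_i(a)/2}\qquad\text{for all } i \text{ and all } k\ne a_i. \tag{10}$$

*In particular, Cross learners and EXP3 players converge exactly to their equilibrium actions.*

**Proof** Let $\mathcal R$ be the compact set of rest points of the reduced game.

*Step 1. Any given neighbourhood of $\mathcal R$ almost surely contains $L$ if $\tau_0$ is large.*

Let $2\Delta>0$ be a lower bound on the margins by which actions are dominated during elimination. Suppose that the actions removed in earlier rounds have probability at most $e^{-\tau_0\Delta}$ on $L$. For large $\tau_0$, those removed in the current round are still worse by $\Delta$ on $L$. By Lemma 2 and induction, every removed action obeys the same bound.

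By compactness, it remains to show that $L$ is near the rest points of the full game. The field $F$ differs from the replicator field by $O(1/\tau_0)$, uniformly on the product of simplices. By (6),

$$\dot\Psi\ge\kappa\sum_i\operatorname{Var}_{p_i}(u_i)-C/\tau_0, \tag{11}$$

where the constants depend only on the game and the speeds.

Fix a small $\omega>0$. For large $\tau_0$, (11) gives $\dot\Psi>0$ wherever $\Psi$ is at least $\omega$ away from its finitely many values at rest points. By Lemma 1(i), including connectedness, $\Psi$ varies by at most $2\omega$ on $L$.

Suppose a point of $L$ is at distance at least $\varrho$ from all rest points. Its orbit lies in $L$ and keeps a distance of at least $\varrho/2$ for a time of order $\varrho$. For large $\tau_0$, (11) shows that $\Psi$ gains at least a positive amount depending only on $\varrho$. Choosing $2\omega$ below that amount gives a contradiction.

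*Step 2. The set $L$ is near one pure profile.*

Choose disjoint open balls about the pure profiles. Make the ball about $a$ so small that, on it, $p_{ia_i}>1/2$, and each difference $u_{ik}-u_{ia_i}$ that is nonzero at $a$ keeps its sign and at least half its size.

The part of $\mathcal R$ outside these balls is compact and has no flat point. Cover it by finitely many balls $O(\bar p)$, and take $\tau_0$ above the corresponding $\bar\tau$. If the game has a weighted potential, Corollary 1 shows that $L$ misses these balls. By Step 1 and connectedness, $L$ lies in the ball about one pure profile.

If instead $\mathcal R$ is finite, Step 1 and connectedness place $L$ in an arbitrarily small ball about one point of $\mathcal R$. By Corollary 1, that point is pure.

*Step 3. Convergence.*

Let $a$ be this pure profile. If player $i$ had a profitable deviation $l$, Lemma 2 would give $p_{ia_i}\le p_{il}$ on $L$, contradicting $p_{ia_i}>1/2$. So $a$ is a Nash equilibrium, and hence strict. Lemma 2 now gives $p_{ik}\le e^{-\tau_i\Delta_i(a)/2}p_{ia_i}$ on $L$ for $k\neq a_i$. This proves (10) on $L$ and fixes the policies of all players who are not Q-learners.

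For Q-learners, put $q_{ik}=\varepsilon_i\log(p_{ik}/p_{ia_i})$ for $k\ne a_i$. On $L$,

$$q_{ik}\le-\Delta_i(a)/2,\qquad \dot q_{ik}=c_i\varepsilon_i\,(u_{ik}-u_{ia_i}-q_{ik}).$$

On the convex set defined by these inequalities, the map $q\mapsto(u_{ik}-u_{ia_i})$ has sup-norm Lipschitz constant at most $C\max_i\tau_ie^{-\tau_i\Delta_i(a)/2}$, where the maximum is over Q-learners. This is below $1/2$ for large $\tau_0$.

Orbits in $L$ are bounded for all positive and negative times. For any two of them, variation of constants therefore gives $\sup_t|q-q'|_\infty\le\frac12\sup_t|q-q'|_\infty$. Hence $L$ is a single point. □

### 3.4. The role of the assumptions

**Proposition 4** *Every two-player game without ties is nondegenerate. For any number of players and fixed $h_1,\dots,h_I$, the game (4) is nondegenerate and has finitely many rest points for Lebesgue almost every $P$.*

**Proof** With two players, a player who mixes at a flat rest point is indifferent against a pure action, which is a tie.

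For the second claim, fix supports $S_i$ and actions $k_i\in S_i$. By (8), the rest points with these supports correspond to the zeros of $\Gamma(\tilde p)=(P_{ik}(\tilde p)-P_{ik_i}(\tilde p))_{i,\,k\in S_i\setminus\{k_i\}}$ on the open face. Adding a function $\sum_ig_i(a_i)$ to $P$ translates $\Gamma$ by an arbitrary vector.

By the theorems of Sard and Fubini, zero is a regular value of $\Gamma$ on every face for almost every $P$. The zeros then form a discrete semialgebraic set, which is finite. None that is mixed is flat, because flatness makes the derivative of $\Gamma$ vanish. □

Some condition on ties is necessary. If all rewards equal $1/2$, then $\mathbb E[x_{ik}(1-x_{ik})]$ for a Cross learner is multiplied by $1-c_i^2\gamma_n^2/4$ in each round. When $\sum\gamma_n^2<\infty$, her limit is therefore mixed with positive probability.

The constant in (C) cannot be increased. The following is the game version of the fallibility found by Lamberton, Pagès and Tarrès (2004); see also Hopkins and Posch (2005).

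**Proposition 5** *Suppose all players use Cross learning, and let $a$ be any action profile with $\liminf_n n\,c_i\gamma_n\pi_i(a)>1$ for all $i$. With positive probability, $a$ is played in every round.*

**Proof** Condition on Nature's draws. Along the history in which $a$ is always played,

$$1-x_{ia_i}(n)\le\exp\Big(-c_i\sum_{m<n}\gamma_mR_i(a,\nu_m)\Big).$$

The series $\sum_m(R_i(a,\nu_m)-\pi_i(a))/m$ converges almost surely, so the right-hand side is $O(n^{-\beta})$ for some $\beta>1$. Hence the probability $\prod_n\prod_ix_{ia_i}(n)$ of this history is positive. □

Rates proportional to $n^{-\alpha}$ with $0<\alpha<1$ satisfy (1) and the hypothesis of Proposition 5. Thus CCP's Proposition 1 needs a restriction such as (C) for Cross learning.

Finally, the product form in (4) matters. Take three players with $c_i=1$, actions $a_i\in\{-1,1\}$, and $\pi_i=\frac12+\frac18a_id_i(a_{-i})$, where

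$$d_1=a_2(a_3+\epsilon),\qquad d_2=a_1(a_3-\epsilon),\qquad d_3=a_1a_2,\qquad 0<\epsilon<1 .$$

The payoff differences are those of $P=a_1a_2a_3/8$, multiplied by the positive factors $1+\epsilon a_3$, $1-\epsilon a_3$, and $1$. So the game has no ties and has an ordinal potential.

The mean actions obey $\dot y_i=(1-y_i^2)d_i(y)/8$. With $A_i=-\frac12\log(1-y_i^2)$, differentiation shows that

$$E_1=A_1+A_2-2A_3\qquad\text{and}\qquad E_2=A_1-A_2-2\epsilon\operatorname{artanh}y_3$$

are conserved. The function $E_1+(E_2/\epsilon)^2=\frac12(y_1^2+y_2^2)+3y_3^2+O(|y|^3)$ has a strict local minimum at zero. Hence an open set of trajectories never approaches a pure profile.

Bournez and Cohen (2009) propose the expectation of an ordinal potential as a Lyapunov function. In this example, it decreases when $y_2=0$, $y_1\ne0$, and $0<y_3<\epsilon$.

## 4. Market making with many algorithms

### 4.1. The stage game

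Action $k$ of market maker $i$ earns a margin $M_i(k)\in(0,1]$ if it is filled, and has a priority weight $W_i(k)>0$. With outside liquidity $W_0\ge0$, the payoff is

$$\pi_i(a)=\frac{M_i(a_i)\,W_i(a_i)}{W_0+\sum_jW_j(a_j)}. \tag{12}$$

Costs, fees, latencies, and price grids may all differ across market makers. By (5), this is a scaled potential game.

The game of CCP, with payoffs halved, has $I\ge2$ identical players, offers in $\{\vartheta,2\vartheta,\dots,2\}$, $M(a)=a/2$, $W(a)=e^{-\mu a}$, and $W_0=0$. Here $\vartheta$ is the tick size and $\mu>0$ is the latency parameter. They compute that, against opponents who all quote $a$, raising the offer by one tick is strictly profitable exactly when $a<L^*$, and lowering it by one tick exactly when $a>U^*$, where

$$L^*=\frac{\vartheta I}{(I-1)(e^{\mu\vartheta}-1)},\qquad U^*=L^*+\frac{\vartheta I}{I-1}.$$

With $I=2$ and at least three offers, this game has no weighted potential. To see this, put $\rho=e^{-\mu\vartheta}$, so that payoffs are proportional to $A_{kl}=k\rho^k/(\rho^k+\rho^l)$. A weighted potential would force the two players' cross differences to have the same ratio on all $2\times2$ subgames. On $\{1,2\}\times\{1,2\}$, both equal $(1-\rho)/(2+2\rho)\neq0$. On $\{1,2\}\times\{1,3\}$, they differ by

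$$(A_{12}-A_{21})+(A_{23}-A_{32})+(A_{31}-A_{13})=\frac{2(1-\rho)^3}{(1+\rho)(1+\rho^2)}\ne0 .$$

### 4.2. Learning outcomes and tick size

**Proposition 6** *Assume (1) and (C).*

*(a) Every game (12) without ties is nondegenerate, so Proposition 2(c) applies. For fixed weights and almost all margins, Proposition 3 also applies.*

*(b) In the game of CCP, fix any $I$ and $\vartheta$. For all but finitely many $\mu$, both Proposition 2(c) and Proposition 3 apply. In the limiting equilibrium, all market makers quote one offer $a^*\in[\min\{L^*,2\},U^*]$. If $\vartheta<a^*<2$, then $\Delta_i\le\mu(1+\mu)\vartheta^2/8$.*

**Proof** (a) Consider a flat rest point that is not pure. If only one player mixes, there is a tie. Otherwise, let $i$ use distinct actions $k,l$, and let $j\neq i$ use distinct actions $m,m'$. Let $T\ge0$ be $W_0$ plus the random total weight of the remaining players, and put $g(s)=\mathbb E(s+T)^{-1}$.

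By the Cauchy–Schwarz inequality, $gg''\ge2(g')^2$, so $g$ is strictly log-convex. Flatness implies that

$$w\mapsto\frac{g(W_i(k)+w)}{g(W_i(l)+w)} \tag{13}$$

takes the same value at $W_j(m)$ and $W_j(m')$. This map is strictly monotone unless $W_i(k)=W_i(l)$. So one of the two players is indifferent between actions of equal weight. These actions have equal margins, which is again a tie.

For the second claim, the indifference equations on a face equate log ratios of fill probabilities to log ratios of margins. By Sard's theorem, for almost all margins their solutions are isolated, and hence finite in number. Ties also occur only for a null set of margins.

(b) A tie between offers $k\vartheta$ and $l\vartheta$ means that $k\rho^k(\rho^l+T)=l\rho^l(\rho^k+T)$, where now $T=\sum_{j\ne i}\rho^{k_j}$ and $k_j\vartheta$ are the opponents' offers. This polynomial equation fails at $\rho=1$, so it has finitely many roots. Discard the corresponding values of $\mu$. By (a), the game is then nondegenerate.

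Next we use the dominance argument of Milgrom and Roberts (1990). The ratio of the payoff of a higher offer to that of a lower one is strictly increasing in each opponent's offer. If the highest surviving offer exceeded $U^*$, the offer one tick below would beat it against every surviving profile, which is impossible. Likewise, the lowest surviving offer is at least $L^*$ unless it equals $2$. Since $U^*-L^*\le2\vartheta$, three survivors would put $U^*$ on the grid and create a tie. So at most two offers survive.

Suppose that $i$ and $j$ both mix at a rest point $p$ of the reduced game. Let $d(m)$ be the gain of $i$ from the higher offer when $j$ plays $m$ and the others follow $p$. By symmetry, $d$ has mean zero under both $p_j$ and $p_i$. By the strict monotonicity of (13), $d$ is not identically zero. Hence $p_i=p_j$.

Given the actions of those who do not mix, the common mixing probability is a root of a polynomial. That polynomial is nonzero at $0$ because there are no ties. Thus the reduced game has finitely many rest points, and both propositions apply.

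In a pure equilibrium, suppose that $i$ quotes more than $j$. Then $j$ faces higher offers than $i$ does, so $j$ strictly prefers the offer of $i$ to his own. This contradiction shows that the equilibrium is symmetric.

Finally, the first two derivatives of the fill probability in a player's own offer are bounded by $\mu/4$ and $\mu^2/4$. Hence $|\partial^2\pi_i/\partial a_i^2|\le\mu(1+\mu)/4$ on $[0,2]$. The average loss from the two one-tick deviations is at most $\vartheta^2/2$ times this bound, and $\Delta_i$ is at most that average. □

## 5. Discussion and conclusions

The market making game has a potential, provided that it is evaluated at reweighted policies. With it, we proved convergence for any number of market makers who run different algorithms. CCP's cap $U^*$ on the limiting equilibrium offer therefore holds in such markets.

Our results also quantify the cost of a fine grid, which CCP observe numerically. For an interior equilibrium offer, the band $[L^*,U^*]$ has width of order $\vartheta$, while the exponential rate in (9) is at most of order $\vartheta^2$.

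Three questions are not settled here. For three or more players, absence of ties does not imply nondegeneracy outside market making; the example of Section 3.4 with $\epsilon=0$ has a flat mixed equilibrium, and we do not rule out convergence to such points. We do not know whether Proposition 3 needs finitely many rest points when there is no weighted potential. We also make no claim about ordinary Q-learning.

## References

Abdou, J., N. Pnevmatikos, M. Scarsini, and X. Venel. 2022. "Decomposition of games: Some strategic considerations." *Mathematics of Operations Research*, 47(1). arXiv:1901.06048.

Akin, E. 1979. *The Geometry of Population Genetics.* Springer.

Benaïm, M. 1999. "Dynamics of stochastic approximation algorithms." *Séminaire de Probabilités XXXIII*, 1–68.

Benaïm, M. 2016. "On strict convergence of stochastic gradients." arXiv:1610.03278.

Bichler, M., J. Durmann, and M. Oberlechner. 2026. "Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion." arXiv:2412.15707.

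Bournez, O., and J. Cohen. 2009. "Learning equilibria in games by stochastic distributed algorithms." arXiv:0907.1916.

Cartea, Á., P. Chang, and J. Penalva. 2022. "Algorithmic collusion in electronic markets: The impact of tick size." Preprint, version of October 3.

Coucheney, P., B. Gaujal, and P. Mertikopoulos. 2015. "Penalty-regulated dynamics and robust learning procedures in games." *Mathematics of Operations Research*, 40(3).

Héliou, A., J. Cohen, and P. Mertikopoulos. 2017. "Learning with bandit feedback in potential games." *Advances in Neural Information Processing Systems*, 30.

Hofbauer, J., and K. Sigmund. 1998. *Evolutionary Games and Population Dynamics.* Cambridge University Press.

Hopkins, E., and M. Posch. 2005. "Attainability of boundary points under reinforcement learning." *Games and Economic Behavior*, 53(1).

Kleinberg, R., G. Piliouras, and É. Tardos. 2009. "Multiplicative updates outperform generic no-regret learning in congestion games." *STOC 2009*.

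Lamberton, D., G. Pagès, and P. Tarrès. 2004. "When can the two-armed bandit algorithm be trusted?" *Annals of Applied Probability*, 14(3).

Leonardos, S., and G. Piliouras. 2020. "Exploration-exploitation in multi-agent learning: Catastrophe theory meets game theory." arXiv:2012.03083.

Leslie, D. S., and E. J. Collins. 2005. "Individual Q-learning in normal form games." *SIAM Journal on Control and Optimization*, 44(2).

Łojasiewicz, S. 1963. "Une propriété topologique des sous-ensembles analytiques réels." In *Les Équations aux Dérivées Partielles*, 87–89. CNRS.

Mertikopoulos, P., N. Hallak, A. Kavis, and V. Cevher. 2020. "On the almost sure convergence of stochastic gradient descent in non-convex problems." arXiv:2006.11144.

Milgrom, P., and J. Roberts. 1990. "Rationalizability, learning, and equilibrium in games with strategic complementarities." *Econometrica*, 58(6).

Monderer, D., and L. S. Shapley. 1996. "Potential games." *Games and Economic Behavior*, 14(1).

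Nash, J. F. 1950. *Non-Cooperative Games.* PhD thesis, Princeton University.

Nisan, N., and E. Zerah. 2026. "Domination-avoiding learning agents cannot collude." arXiv:2606.01275.

Nocke, V., and N. Schutz. 2025. "Oligopoly, complementarities, and transformed potentials." CRC TR 224 Discussion Paper 644.

Pemantle, R. 1990. "Nonconvergence to unstable points in urn models and stochastic approximations." *Annals of Probability*, 18(2).

Raimond, O., and P. Tarrès. 2023. "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes." arXiv:2311.02978.

Tarrès, P. 2000. "Pièges répulsifs." *Comptes Rendus de l'Académie des Sciences, Série I*, 330.

## Appendix A. Stochastic approximation of the algorithms

We say that a sequence $z(n)$ *tracks* a vector field $f$ if, from some deterministic round on,

$$z(n+1)-z(n)=\gamma_nf(z(n))+\xi_{n+1}+b_n ,$$

where $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0$, $|\xi_{n+1}|\le C\gamma_n$, and $b_n$ is $\mathcal F_n$-measurable with $|b_n|\le C\gamma_n^2$. By Taylor's formula, tracking is preserved by smooth changes of variables near compact sets.

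**Lemma 5** *The sequence $p(n)$ tracks $F$. If the policies of Q-learners are replaced by their Q-values, the resulting sequence tracks the system in which their equations are*

$$\dot Q_{ik}=c_i\varepsilon_i\big(u_{ik}(p)+\delta_i\max_lQ_{il}-Q_{ik}\big). \tag{A.1}$$

**Proof** For Cross learning, the increment is $O(\gamma_n)$ and its conditional mean is $\gamma_nF_i(x(n))$. Replacing $x$ by $p$ costs $O(\gamma_n^2)$.

For Q-learners, the policies are bounded away from zero, so the caps are inactive after a deterministic round. Taking conditional means gives (A.1), and the softmax map carries (A.1) to (2).

For EXP3, let $k$ be the played action and put $s=c_i\gamma_nR/x_{ik}\in[0,1]$. The increment of $p_i$ is

$$\frac{p_{ik}(e^s-1)}{1+p_{ik}(e^s-1)}\,(e_k-p_i)=\big(p_{ik}s+O(p_{ik}s^2)\big)(e_k-p_i).$$

For large $n$ we have $p_{ik}\le2x_{ik}$. Hence $p_{ik}s\le2c_i\gamma_n$ and $\mathbb E[p_{ik}s^2\mid\mathcal F_n]\le2K_ic_i^2\gamma_n^2$. The leading term has conditional mean $c_i\gamma_n\sum_kp_{ik}u_{ik}(x)(e_k-p_i)$, as required. □

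We use the following result of Benaïm (1999, Propositions 4.1, 4.2 and 5.3, Remark 4.5, and Theorem 5.7). If (1) holds and a bounded sequence tracks a bounded Lipschitz field, then almost surely its limit set is compact, connected, and invariant, and the flow restricted to it has no proper attractor. Our fields can be cut off away from the state space to meet these hypotheses.

**Proof of Lemma 1**

(i) Only the last statement needs an argument. Suppose $b\in\Phi(L)$. By invariance, $\Phi$ takes values on both sides of $b$ on $L$. The flow maps the closure of the relatively open set $L\cap\{\Phi>b\}$ into that set at all positive times. The set therefore contains an attractor (Benaïm, 1999, Lemma 5.2). This attractor is proper, which is impossible.

(ii) The limit set of the sequence with Q-values is compact and invariant, and it projects onto $L$. Take a complete orbit in it along which $|u_{ik}-u_k^\circ|\le\omega$. Put $Q_k^\circ=u_k^\circ+\delta_i\max_lu^\circ_l/(1-\delta_i)$, so that $Q^\circ_k-\delta_i\max_lQ_l^\circ=u_k^\circ$. Variation of constants in (A.1) gives

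$$\sup_t|Q_i-Q^\circ|_\infty\le\omega+\delta_i\sup_t|Q_i-Q^\circ|_\infty .$$

Hence $|B_{ik}-u_k^\circ|\le2\omega/(1-\delta_i)$ on the orbit, which proves the first claim. If $F=0$ on $L$, then $p$ is constant on each orbit. Taking $u^\circ=u_i(p)$ and $\omega=0$ proves the second. □

**Proof of Lemma 2**

For EXP3, the increment of $\log w_{ik}$ lies in $[0,1]$ and has conditional mean $c_i\gamma_nu_{ik}(x(n))$. Its conditional variance is therefore at most $c_i\gamma_n$. Since $\sum_n\gamma_n/t_{n+1}^2<\infty$, the martingale strong law gives (3).

For a Cross learner, (C) implies $\gamma_n=O(1/n)$, and

$$\log x_{ik}(n)\ge-c_i\sum_{m<n}\gamma_mR_i(a(m),\nu_m)-C .$$

The martingale part of this sum converges. By (C), almost surely $x_{ik}(n)\ge n^{-\beta}$ for large $n$, for some $\beta<1$. Thus $\sum_n\gamma_n^2/x_{ik}(n)<\infty$.

Now write

$$x_{ik}(n+1)=x_{ik}(n)(1-c_i\gamma_nR)(1+Y_k),\qquad Y_k=\frac{c_i\gamma_nR\,\mathbf 1\{a_i(n)=k\}}{(1-c_i\gamma_nR)\,x_{ik}(n)} .$$

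The factor $1-c_i\gamma_nR$ cancels in ratios. We have $Y-Y^2/2\le\log(1+Y)\le Y$ for $Y\ge0$. So $\log(1+Y_k)$ has conditional mean $c_i\gamma_nu_{ik}(p(n))+O(\gamma_n^2/x_{ik})$ and conditional variance $O(\gamma_n^2/x_{ik})$. These errors and variances are almost surely summable, and (3) follows.

For both algorithms, (3) shows that $p_{ik}(n)\to0$ if $u_{il}-u_{ik}\ge\Delta$ on $L$. For a Q-learner, $y=\log(p_{il}/p_{ik})$ obeys $\dot y=c_i(u_{il}-u_{ik}-y/\tau_i)$. At a minimiser of $y$ on the invariant set $L$ we have $\dot y=0$. Hence $y\ge\tau_i\Delta$ on $L$. □

## Appendix B. Proofs

**Proof of Lemma 3**

Our use of the Łojasiewicz inequality is in the spirit of Benaïm (2016). By Proposition 1 and Lemma 1(i), $V(L)$ is a connected subset of a finite set, so it is a single value $b$. By invariance, $\dot V=0$ on $L$, and so $F=0$ on $L$.

Let $n_j=\min\{n:t_n\ge j\}$ and $g_j=\gamma_{n_j}$. Block $j$ runs from $n_j$ to $n_{j+1}$. For large $j$, it lasts at most two time units, and its squared learning rates sum to at most $2g_j$. By (1) and monotonicity, $\gamma_n=O(n^{-1/(1+q/2)})$. Since $n_j\ge j/\gamma_1$, the $g_j$ decay at least as fast as a negative power of $j$.

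By the maximal Azuma–Hoeffding inequality, the partial sums of $\xi$ in block $j$ exceed $g_j^{1/4}$ with probability at most $C\exp(-\kappa g_j^{-1/2})$. These probabilities are summable. By Gronwall's inequality, almost surely for all large $j$, the sequence stays throughout block $j$ within $Cg_j^{1/4}$ of the solution of (2) started at $p(n_j)$.

Put $\Theta=\operatorname{sign}(V-b)\,|V-b|^{1-\theta}$. For large $j$, (7) holds along that solution. If the solution is not constant, then $V=b$ at most once, and at all other times

$$\dot\Theta=(1-\theta)|V-b|^{-\theta}\,\dot V\ge\kappa\sqrt D\ge\kappa|F| .$$

The length of the solution is thus at most $C$ times the increase in $\Theta$. Since $\Theta$ is Hölder with exponent $1-\theta$, we obtain, with $\beta=(1-\theta)/4$,

$$\max_{n_j\le n\le n_{j+1}}|p(n)-p(n_j)|\le C\big[\Theta(p(n_{j+1}))-\Theta(p(n_j))\big]+Cg_j^\beta . \tag{B.1}$$

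The first term telescopes, and $\Theta(p(n))\to0$.

If $n_j\le N<n_{j+1}$, the learning rates in the definition of $s_N$ sum to at least one, and each is at least $g_{j+2}$. So $s_N^2\ge g_{j+2}$. Summing (B.1) over the blocks that meet the time window bounds the displacement by

$$o(1)+Cg_j^\beta+CA\,g_{j+2}^\beta\log(1/g_{j+2}),$$

which tends to zero.

If $\gamma_n=O(1/n)$, then $g_j$ decays geometrically. The left-hand sides of (B.1) are then summable, so $p(n)$ converges. □

For Lemma 4 we need a signed distance from a centre-stable manifold, for a field that need not have a zero. The construction is the classical one of Lyapunov and Perron.

**Lemma 6** *Let $J$ be a real $d\times d$ matrix with an eigenvalue of positive real part. Let $\Pi$ be the spectral projection for all such eigenvalues, with range $E$. There are a Euclidean norm and constants $\epsilon_0,C_0,\lambda>0$, depending only on $J$, with the following property.*

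*Suppose $f(z)=Jz+G(z)$, where $G$ is $C^2$, has bounded second derivatives, and has Lipschitz constant at most $\epsilon\le\epsilon_0$. Then there is a differentiable $\eta:\mathbb R^d\to E$ such that*

$$\|D\eta-\Pi\|\le C_0\epsilon,\qquad|\eta(z+h)-\eta(z)-D\eta(z)h|\le C|h|^2,\qquad\langle\eta,D\eta\,f\rangle\ge\lambda|\eta|^2 .$$

**Proof** Choose the norm and $\lambda$ so that $\langle e,Je\rangle\ge2\lambda|e|^2$ on $E$. Let $\Pi'=\mathrm{Id}-\Pi$. Choose $\alpha>0$ with $2\alpha$ below the real parts of the eigenvalues on $E$. Let $\mathcal B_\alpha$ be the space of continuous paths with $\|z\|_\alpha=\sup_{t\ge0}e^{-\alpha t}|z(t)|<\infty$. The operator

$$(\mathcal Kg)(t)=\int_0^te^{J(t-s)}\Pi'g(s)\,ds-\int_t^\infty e^{J(t-s)}\Pi g(s)\,ds$$

is bounded on $\mathcal B_\alpha$ and on $\mathcal B_{2\alpha}$.

A path in $\mathcal B_\alpha$ solves $\dot z=f(z)$ with $\Pi'z(0)=w$ exactly when $z=e^{Jt}w+\mathcal KG(z)$. For small $\epsilon_0$ this is a contraction. Its solution $z_w$ satisfies $\|z_{w+h}-z_w\|_\alpha\le C|h|$. Hence $\psi(w)=\Pi z_w(0)$ has Lipschitz constant $O(\epsilon)$.

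Let $\zeta\in\mathcal B_\alpha$ solve the linear equation $\zeta=e^{Jt}h+\mathcal K[DG(z_w)\zeta]$. The remainder $\chi=z_{w+h}-z_w-\zeta$ solves $\chi=\mathcal K[DG(z_w)\chi+g]$, where $\|g\|_{2\alpha}\le C|h|^2$ by Taylor's formula. So $\|\chi\|_{2\alpha}\le C|h|^2$, and $\psi$ is differentiable with a uniform quadratic remainder.

Set $\eta(z)=\Pi z-\psi(\Pi'z)$. The first two properties follow.

The zero set of $\eta$ consists of the points whose forward orbits lie in $\mathcal B_\alpha$, so it is forward invariant. The point $z^\circ=z-\eta(z)$ belongs to it, and therefore $D\eta(z^\circ)f(z^\circ)=0$. Also, $D\eta(z)=D\eta(z^\circ)$, and this map is the identity on $E$. Thus

$$D\eta(z)f(z)=D\eta(z)\,[f(z)-f(z^\circ)]=J\eta(z)+O(\epsilon|\eta(z)|),$$

which gives the third property for small $\epsilon_0$. □

**Proof of Lemma 4**

Let $S_i$ be the support of $\bar p_i$, fix $k_i\in S_i$, and let $\bar u_i$ be the common payoff of the actions in $S_i$ at $\bar p$.

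*Step 1. An unstable direction.*

Use the ratio coordinate $z_{ik}=p_{ik}/p_{ik_i}$ when $k\notin S_i$ and $i$ is not a Q-learner. For all other $k\ne k_i$, use $z_{ik}=\log(p_{ik}/p_{ik_i})$. The field (2) becomes $f$, where

$$f_{ik}=c_iz_{ik}(u_{ik}-u_{ik_i})\qquad\text{and}\qquad f_{ik}=c_i(u_{ik}-u_{ik_i}-\varepsilon_iz_{ik}),$$

respectively. As $p\to\bar p$ and all $\varepsilon_i\to0$, the Jacobian $Df$ tends to a matrix $J$.

The subspace $Z$ on which the ratio coordinates vanish is invariant under $J$. The columns of $J$ for the logarithmic coordinates with $k\notin S_i$ are zero. So, on $Z$, the components of $Jz$ on the supports depend only on the components of $z$ on the supports. They do so through the linearisation $J_0$ of the replicator dynamics on the face of $\bar p$.

Identify those components with functions $y_i$ on $S_i$, modulo constants. Let $a$ have law $\bar p$, and let $\tilde a$ have the reweighted law. Modulo constants,

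$$(J_0y)_i(k)=c_i\sum_{j\ne i}\operatorname{Cov}\big(\pi_i(k,a_{-i}),y_j(a_j)\big)=c_iH_{-i}\sum_{j\ne i}\operatorname{Cov}\big(P(k,\tilde a_{-i}),y_j(\tilde a_j)\big).$$

The second expression follows from (8). The derivative of $H_{-i}$ drops out because the bracket in (8) vanishes on $S_i$ at a rest point.

The first expression shows that $J_0=0$ exactly when $\bar p$ is flat. The second shows that $J_0$ is self-adjoint for the inner product $\sum_i\operatorname{Cov}(y_i(\tilde a_i),y_i'(\tilde a_i))/(c_iH_{-i})$. Its diagonal blocks vanish, so its trace is zero. Hence $J_0$ has an eigenvalue $\lambda_0>0$.

Write a corresponding left eigenvector as $\ell(y)=\sum_i\mathbb E[\phi_i(a_i)y_i(a_i)]$, where the $\phi_i$ have mean zero and are not all zero. Since $\mathbb E[\phi_i(a_i)\pi_i(a)]=0$, the eigenvalue equation reads

$$\sum_{i\ne j}c_i\,\mathbb E[\phi_i(a_i)\pi_i(a)\mid a_j]=\lambda_0\phi_j(a_j)\qquad\text{for every }j. \tag{B.2}$$

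*Step 2. The sampling noise excites this direction.*

For $a\in\prod_iS_i$, put $m_n(a)=\gamma_n^{-1}\mathbb E[z(n+1)-z(n)\mid\mathcal F_n,\,a(n)=a]$. In late close rounds, the update rules give $|m_n(a)-m(a)|\le C_1(r+\gamma_n)$, where $m(a)\in Z$ and $C_1$ do not depend on the $\tau_i$.

On $S_i$, the vector $m(a)$ is represented by the following function of $k$:

- $c_i\pi_i(a)\mathbf 1\{a_i=k\}/\bar p_{ik}$ for Cross learning and EXP3;
- $c_i(\pi_i(a)-\bar u_i)\mathbf 1\{a_i=k\}/\bar p_{ik}$ for frequency adjusted Q-learning;
- $c_i(\pi_i(k,a_{-i})-\bar u_i)$ for synchronous Q-learning.

Extend $\ell$ to $Z$ by ignoring the coordinates off the supports, and let $a$ have law $\bar p$. Consider $\mathbb E[\ell(m(a))\mid a_j]$. In all three cases, a player $i\ne j$ contributes $c_i\mathbb E[\phi_i(a_i)\pi_i(a)\mid a_j]$. Player $j$ contributes $d_j\phi_j(a_j)$, where $d_j=c_j\bar u_j$ in the first case and $d_j=0$ in the other two. By (B.2),

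$$\mathbb E[\ell(m(a))\mid a_j]=(\lambda_0+d_j)\,\phi_j(a_j).$$

Since $\lambda_0+d_j>0$, this is not constant for some $j$. So there are profiles $a,a'$ in the support with $\ell(v)\ne0$, where $v=m(a)-m(a')$.

On $Z$ we have $\ell J=\lambda_0\ell$, and $J-\lambda_0$ is invertible on $Z\cap\ker\Pi$. So $\ell$ vanishes on $Z\cap\ker\Pi$, and therefore $\Pi v\ne0$.

*Step 3. Choice of $r$ and $\bar\tau$.*

Fix $\epsilon\le\epsilon_0$ with $C_0\epsilon|v|\le|\Pi v|/4$. Consider a box in the coordinates $z$, with half-lines towards $-\infty$ for the logarithmic coordinates off the supports and short intervals about the values at $\bar p$ for the others. By shrinking the box and increasing $\bar\tau$, we can make $\|Df-J\|$ as small as we wish on it.

Compose $f(z)-Jz$ with a smooth coordinatewise cut-off that takes values in the box, has slopes in $[0,1]$, and is the identity on a smaller box of the same form. This gives a function $G$ as in Lemma 6, and hence $\eta$.

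Take $r$ so small that late close rounds lie in the smaller box, give $a$ and $a'$ probabilities bounded below, and satisfy

$$\big|D\eta(z(n))\,(m_n(a)-m_n(a'))\big|\ge|\Pi v|/2 .$$

From now on, constants may depend on the $\tau_i$, on $(\gamma_n)$, and on the initial conditions.

In late close rounds, $z(n)$ is bounded and tracks $f$. So $\eta_n=\eta(z(n))$ is bounded, its increments are $O(\gamma_n)$, and

$$\eta_{n+1}=\eta_n+\gamma_nD\eta\,f+D\eta\,\xi_{n+1}+O(\gamma_n^2).$$

By the law of total variance, $\mathbb E[|D\eta\,\xi_{n+1}|^2\mid\mathcal F_n]\ge\kappa\gamma_n^2$. Also, $2\lambda\gamma_n|\eta_n|^2-C\gamma_n^2|\eta_n|\ge-C\gamma_n^3$. Expanding the square therefore gives, for a fixed $\kappa_1>0$,

$$\mathbb E\big[|\eta_{n+1}|^2-|\eta_n|^2\mid\mathcal F_n\big]\ge\kappa_1\gamma_n^2 . \tag{B.3}$$

Projecting on $\eta_n/|\eta_n|$ gives

$$|\eta_{n+1}|\ge(1+\lambda\gamma_n)|\eta_n|+\zeta_{n+1}-C\gamma_n^2 , \tag{B.4}$$

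where $\zeta_{n+1}$ is a martingale difference bounded by $C\gamma_n$. We take it to be zero if $\eta_n=0$.

*Step 4. Escape.*

We follow the two-stage scheme of Pemantle (1990) and Tarrès (2000); see also Mertikopoulos et al. (2020) and Raimond and Tarrès (2023). Here we also need a bound on the exit time, for every learning rate in (1).

Condition on $\mathcal F_N$. Put $s=s_N$ and $N'=\min\{n:t_n\ge t_N+1\}$. Monotonicity gives $\gamma_n\le s$ for $n\ge N$, and $\gamma_{N'}\le s^2$. Let $\sigma$ be the first round $n\ge N$ that is not close or has $|\eta_n|^2\ge\kappa_1s^2/2$.

If $\sigma>N$, then $|\eta_{\sigma\wedge N'}|^2\le C_2s^2$, and summing (B.3) gives

$$\kappa_1s^2\,\mathbb P(\sigma>N')\le\mathbb E|\eta_{\sigma\wedge N'}|^2\le\kappa_1s^2/2+C_2s^2\,\mathbb P(\sigma\le N').$$

Hence $\mathbb P(\sigma\le N')\ge\kappa_1/(2\kappa_1+2C_2)$. This bound is trivial if $\sigma=N$.

Suppose that $\sigma\le N'$ and that round $\sigma$ is still close, and condition on $\mathcal F_\sigma$. Put $\Lambda_n=\prod_{\sigma\le m<n}(1+\lambda\gamma_m)$. The sum $\sum_{m\ge\sigma}\gamma_m/\Lambda_{m+1}$ telescopes and is at most $1/\lambda$. Therefore

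$$\sum_{m\ge\sigma}\frac{\gamma_m^2}{\Lambda_{m+1}}\le s^2+\frac{\gamma_{N'}}{\lambda}\le\Big(1+\frac1\lambda\Big)s^2 .$$

By (B.4), until the first round that is not close,

$$|\eta_n|/\Lambda_n\ge|\eta_\sigma|+\mathcal M_n-Cs^2 .$$

Here $\mathcal M_n=\sum_{\sigma\le m<n}\zeta_{m+1}/\Lambda_{m+1}$, stopped at that round, is a martingale with variance at most $w:=C_3s^2$.

Doob's inequality applied to $(w/b-\mathcal M_n)^2$ gives $\mathbb P(\inf_n\mathcal M_n<-b)\le w/(w+b^2)$. Take $b=|\eta_\sigma|/2$, which is at least a fixed multiple of $s$. For large $N$, the term $Cs^2$ is below $b/2$. So, with probability bounded away from zero, $|\eta_n|\ge\kappa s\Lambda_n$ for as long as the rounds are close.

Finally, $\eta_n$ is bounded in close rounds, and $\Lambda_n\ge e^{\lambda(t_n-t_\sigma)/2}$. On this event, a round that is not close must therefore occur within time $A\log(1/s)$ of $t_N$, for a constant $A$. □
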